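# The Optimal Splitting Threshold of the CART Decision Tree for Data Streams, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A streaming decision tree splits a node when the estimated Gini gains of two attributes differ by more than a threshold. The dsCART algorithm uses a Gaussian approximation to obtain a threshold that grows linearly with the number of classes and ignores the search over partitions. Known finite-sample bounds pay for this search with a term of order $\sqrt{m/n}$, where $m$ is the number of attribute values and $n$ is the sample size. We prove that the threshold
$$\sqrt{8\ln(1/\alpha)/n}+16/\sqrt n+3(m/n)^{2/3}$$
has error probability at most $\alpha$ for every distribution, sample size and number of classes. We also prove that it is optimal up to an absolute factor. In particular, the dsCART threshold can fail with probability tending to one once $m$ grows faster than $n^{1/4}$.

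**Keywords:** data stream, decision trees, CART, Gini index, nominal attributes, selection bias

## 1. Introduction

The CART algorithm [5] builds a classifier by repeatedly dividing the data into two parts. For a nominal attribute $a^i$ it examines all partitions of the value set $A^i$ into two subsets and records the largest Gini gain $g^i$. The attribute with the largest $g^i$ is then chosen. On a data stream only estimates $\overline{g^i}$, computed from $n$ elements, are available. Following Domingos and Hulten [8], one waits until a difference $\overline{g^x}-\overline{g^y}$ exceeds a threshold. The threshold should be as small as possible while keeping the probability of a wrong decision below $\alpha$.

The following approaches are closest to ours.

a) Rutkowski, Jaworski, Pietruczuk and Duda [18], developing an idea of Jin and Agrawal [11], obtained the dsCART threshold for $K$ classes,
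$$\epsilon_{G,K}=z_{(1-\alpha)}\sqrt{\frac{2(5K^2-8K+4)}{n}},\tag{1}$$
where $z_{(1-\alpha)}$ is the standard normal quantile. Their proof is a normal approximation that treats the optimal partitions as known.

b) McDiarmid's inequality was applied to the Gini gain in [19]. It controls the deviation of an estimate from its expectation. Jaworski, Duda and Rutkowski [10] and De Rosa and Cesa-Bianchi [7] added a term for the bias of a prescribed split. In [7] the choice among splits is handled by a union bound.

c) Pham et al. [17] use the radius $\sqrt{32\ln(2DN/\alpha)/n}$ for $D$ attributes with $N$ candidate splits each. An attribute with $m$ values has $N=2^{m-1}-1$ partitions, so this radius, like the union bound in b), has order $\sqrt{(m+\ln(1/\alpha))/n}$.

d) Amoukou, Mishra and Veloso [1] treat repeated testing at a node by anytime-valid inference. The tendency of the Gini gain to favour attributes with many candidate splits is well documented, see e.g. [20].

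In this paper we determine how much the search over partitions costs. The contributions are as follows.

i. We replace (1) by a finite-sample threshold of order $\sqrt{\ln(1/\alpha)/n}+(m/n)^{2/3}$, with explicit constants and no dependence on $K$ (Theorem 1).

ii. We show that both terms are necessary (Theorem 2).

iii. It follows that a gap $\Delta$ between two gains is detected from $O(\ln(1/\alpha)/\Delta^2+m/\Delta^{3/2})$ elements. The union bound requires order $(\ln(1/\alpha)+m)/\Delta^2$.

iv. We show that no procedure, whatever statistic it uses, improves the term $m/\Delta^{3/2}$ by more than a factor of order $\ln m$ (Theorem 3).

The exponent $2/3$ is familiar from classification under a margin condition [15], and margin conditions are also assumed in the theory of quantization [13]. We make no such assumption. The structure that replaces it follows from the optimality of the best partition among all partitions (Lemmas 2 and 3).

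Section 2 fixes the notation and Section 3 states the results. Section 4 gives the resulting splitting rule, Section 5 compares thresholds, and Section 6 concludes. The proofs are in the appendices.

## 2. The CART split measure

We consider one node, whose $n$ data elements are independent and identically distributed. Let $X$ be the value of an attribute with finite value set $A$. Let $k\in\{1,\dots,K\}$ be the class and $e_k\in\mathbb R^K$ the corresponding unit vector. Put
$$\eta(v)=E[e_k\mid X=v],\qquad \pi=E[e_k],\qquad Gini=1-\|\pi\|^2 .$$
Norms are Euclidean. The vectors $\eta(v)$ and $\pi$ lie in the probability simplex $\Sigma$, which has diameter $\sqrt2$.

For $S\subset A$ let $p=P\{X\in S\}$, and let $c_L,c_R$ be the class distributions given $X\in S$ and $X\notin S$. The Gini gain of this partition is
$$g(S)=p\|c_L\|^2+(1-p)\|c_R\|^2-\|\pi\|^2=p(1-p)\|c_L-c_R\|^2,\tag{2}$$
with $g(S)=0$ if $p\in\{0,1\}$. The gain of the attribute is $g=\max_S g(S)\in[0,1/2]$. Since means minimize squared error, the weighted Gini index $W(S)=Gini-g(S)$ satisfies
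$$W(S)=\min_{c_1,c_2\in\Sigma}E\left[\|e_k-c_1\|^2\,1_{X\in S}+\|e_k-c_2\|^2\,1_{X\notin S}\right].\tag{3}$$
We write $W=\min_SW(S)$. A superscript indicates the attribute, and a bar indicates the same quantity computed from the empirical distribution. Thus $\overline{g^x}$ is exactly the statistic used by dsCART, including the maximization over partitions.

## 3. Main Results

**Theorem 1.** *Let $a^x$ and $a^y$ be attributes with finite value sets and $|A^x|\le m$. For $n\ge1$ and $0<\alpha<1$ put*
$$\epsilon(n,m,\alpha)=\sqrt{\frac{8\ln(1/\alpha)}{n}}+\frac{16}{\sqrt n}+3\left(\frac mn\right)^{2/3}.\tag{4}$$
*Then, for every number of classes and every distribution,*
$$P\left\{\overline{g^x}-\overline{g^y}>g^x-g^y+\epsilon(n,m,\alpha)\right\}\le\alpha .\tag{5}$$
*In particular, if $g^x\le g^y$, the condition $\overline{g^x}-\overline{g^y}>\epsilon(n,m,\alpha)$ holds with probability at most $\alpha$.*

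Proof: see Appendix A.

**Remark 1.** For $m\ge2$, the last two terms of (4) may be replaced by $\sqrt{2\ln(2^{m-1}-1)/n}+2/n$ whenever this is smaller. This is the usual union bound, and its proof is included at the end of Appendix A.

**Remark 2.** Suppose that both attributes have at most $m$ values, $g^x-g^y=\Delta>0$ and $\alpha\le1/2$. Apply (5) with $x$ and $y$ exchanged. The splitting condition then holds with probability at least $1-\alpha$ as soon as $2\epsilon(n,m,\alpha)<\Delta$. This requires only
$$n=O\left(\frac{\ln(1/\alpha)}{\Delta^2}+\frac{m}{\Delta^{3/2}}\right).\tag{6}$$

The next theorem shows that (4) has the right order.

**Theorem 2.**

*a) Let $m\ge3$ and $n\ge8(m-2)$. There is a two-class distribution with $|A^x|=m$, $|A^y|=2$ and $g^x=g^y$ such that*
$$P\left\{\overline{g^x}-\overline{g^y}>\frac1{16}\left(\frac{m-2}{n}\right)^{2/3}\right\}\ge1-\frac{300}{m-2}.$$

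*b) Let $n\ge16$ and $\alpha\le1/20$. There is a two-class distribution with binary attributes and $g^x=g^y$ such that*
$$P\left\{\overline{g^x}-\overline{g^y}>\frac1{120}\min\left(1,\sqrt{\ln(1/\alpha)/n}\right)\right\}>\alpha .$$

*c) Let $K\ge2$, $m\ge2$, $n\ge16$ and $\alpha\le1/20$. Consider the smallest threshold that $\overline{g^x}-\overline{g^y}$ exceeds with probability at most $\alpha$ under all $K$-class distributions with $|A^x|\le m$ and $g^x\le g^y$. Up to absolute constant factors, it equals*
$$\min\left\{1,\ \sqrt{\ln(1/\alpha)/n}+(m/n)^{2/3}\right\}.$$

Proof: see Appendix B.

**Remark 3.** Fix $K$ and $\alpha$, and let $n\to\infty$ with $m\le n/8$ and $m/n^{1/4}\to\infty$. By part a), criterion (1) declares one of two equally good attributes to be better with probability tending to one. For $m=O(n^{1/4})$, Theorem 1 shows that a threshold of order $n^{-1/2}$ is valid, however large $K$ is.

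A different statistic cannot do much better than (6).

**Theorem 3.** *There are absolute constants $c,\Delta_0,m_0>0$ with the following property. Let $m\ge m_0$ and $0<\Delta\le\Delta_0$. Suppose that a procedure examines $n$ elements of a two-class stream with $|A^x|=m$ and $|A^y|=2$. Suppose that it declares $a^x$ better with probability at most $1/10$ whenever $g^x\le g^y$, and with probability at least $9/10$ whenever $g^x\ge g^y+\Delta$. Then*
$$n\ge\frac{c\,m}{\Delta^{3/2}\ln m}.$$

Proof: see Appendix B.

## 4. The modified dsCART algorithm

The counters of dsCART and its computation of the gains are unchanged. Only the test at a leaf with $D\ge2$ available attributes is replaced.

**Algorithm 1: The test at a leaf**

1. Wait until the leaf has collected $n=2^j$ elements, $j=1,2,\dots$
2. Find the attributes $a^x$ and $a^y$ with the largest and second largest estimated gains.
3. Split on $a^x$ if $\overline{g^x}-\overline{g^y}>\epsilon\big(n,|A^x|,\alpha/(Dj(j+1))\big)$. Otherwise continue.

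**Corollary 1.** *The probability that Algorithm 1 ever splits the leaf on an attribute whose true gain is not maximal is at most $\alpha$.*

*Proof.* Fix an attribute $a^*$ of maximal true gain. If a worse attribute $a^x$ is chosen at step $j$, its estimate exceeds that of $a^*$ by more than the threshold. By Theorem 1 this has probability at most $\alpha/(Dj(j+1))$. Summing over $x$ and $j$ gives the claim. □

Splits forced by a tie-breaking rule are not covered by this guarantee.

## 5. Comparison with the Gaussian and McDiarmid bounds

**Example 1.** Let $\alpha=10^{-5}$, one of the levels used in [18]. The thresholds, multiplied by $\sqrt n$, are as follows.

| Criterion | $K=2$ | $K=3$ | $K=5$ | $K=10$ |
|---|---|---|---|---|
| (1), approximate | 17.1 | 30.2 | 56.9 | 124.2 |
| (4), any fixed $m$, $n\to\infty$ | 25.6 | 25.6 | 25.6 | 25.6 |
| Remark 1, $m=2$, $n\to\infty$ | 9.6 | 9.6 | 9.6 | 9.6 |

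**Example 2.** Let $\alpha=10^{-5}$, $m=10^4$ and $n=10^9$. The radius of [17], with $D=2$ and all partitions as candidates, is $0.0149$. Remark 1 gives $0.0040$, and (4) gives $0.0022$.

The ratio of the union bound to (4) tends to infinity whenever $\alpha$ is fixed, $m\to\infty$ and $m/n\to0$. For $m$ below about 200, or when $m/n$ is not small, Remark 1 gives the smaller number.

## 6. Conclusions

We have determined, up to an absolute factor, the smallest valid threshold for comparing the CART gains of two nominal attributes. It does not depend on the number of classes, and the search over $2^{m-1}-1$ partitions contributes $(m/n)^{2/3}$. We do not claim that the numerical constants in (4) are optimal. It also remains open whether another statistic can gain the factor $\ln m$ allowed by Theorem 3.

## Appendix A. Proof of Theorem 1

We use the following standard tools from [4]: the inequalities of Hoeffding, McDiarmid and Efron–Stein, symmetrization and contraction, the Gaussian Poincaré inequality, and the variational formula for relative entropy. We also use the I-MMSE identity [9]. It states that if $U$ is a square-integrable random vector, $B$ is an independent standard Brownian motion and $Y_t=tU+B_t$, then
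$$I(U;Y_t)=\frac12\int_0^tE\|U-E[U\mid Y_{t'}]\|^2\,dt'.\tag{A.1}$$

We work with $a^x$ and omit the superscript. Let $(X_i,k_i)$, $i\le n$, be the sample, and put
$$\eta_i=\eta(X_i),\qquad\bar\eta=\frac1n\sum_i\eta_i,\qquad\xi_i=e_{k_i}-\eta_i .$$
Let $G$ be the gain of the attribute under the distribution in which $X$ has its empirical frequencies and the class has its true conditional law $\eta(X)$. We compare $G$ with $g$ first, and then $\bar g$ with $G$.

The first comparison is the dimension-free argument for $k$-means from [3].

**Lemma 1.** $E[G]\le g+4.6/\sqrt n+1/n$.

*Proof.* For $c=(c_1,c_2)\in\Sigma^2$ put $h_c(\eta)=\langle\eta,c_1-c_2\rangle-\frac12(\|c_1\|^2-\|c_2\|^2)$ and
$$f_c(\eta)=\max_{j=1,2}\left(2\langle\eta,c_j\rangle-\|c_j\|^2\right)=\langle\eta,c_1+c_2\rangle-\tfrac12(\|c_1\|^2+\|c_2\|^2)+|h_c(\eta)|.$$
By (3), $Ef_c(\eta(X))-\|\pi\|^2\le g$ for every fixed $c$.

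Now take for $c_1,c_2$ the class distributions on the two sides of a partition attaining $G$, or $c_1=c_2=\bar\eta$ if $G=0$. Then $G\le\frac1n\sum_if_c(\eta_i)-\|\bar\eta\|^2$, and so
$$G-g\le\langle\bar\eta-\pi,\,c_1+c_2-2\bar\eta\rangle+\|\bar\eta-\pi\|^2+\sup_c\Big(\frac1n\sum_i|h_c(\eta_i)|-E|h_c(\eta(X))|\Big).$$
Since $\bar\eta$ lies between $c_1$ and $c_2$, we have $\|c_1+c_2-2\bar\eta\|\le\sqrt2$. Also $E\|\bar\eta-\pi\|^2\le1/n$.

By symmetrization and contraction, the expected supremum is at most $2E\sup_c\frac1n\sum_ir_ih_c(\eta_i)$, where the $r_i$ are independent random signs. The number $h_c(\eta)$ is the inner product of $(\eta,-\frac12)$ and $(c_1-c_2,\|c_1\|^2-\|c_2\|^2)$. The first vector has squared norm at most $5/4$. The second has squared norm at most $\|c_1\|^2+\|c_2\|^2+\big|\|c_1\|^2-\|c_2\|^2\big|\le2$. The expected supremum is therefore at most $\sqrt{10/n}$. Finally, $\sqrt2+\sqrt{10}<4.6$. □

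**Notation for Lemmas 2–4.** We now condition on $X_1,\dots,X_n$ and assume $G>0$. By a *set* we mean a set of indices $S=\{i:X_i\in A'\}$ with $A'\subset A$. There are at most $2^m$ sets, and they are closed under union and intersection. Write $p'=1-p$ and
$$p_S=|S|/n,\qquad s_S=\sqrt{p_Sp_S'},\qquad z_S=\frac1n\sum_{i\in S}(\eta_i-\bar\eta).$$
A set is *proper* if $s_S>0$. By (2), the gain of a proper set is $\|z_S\|^2/s_S^2$. Hence
$$\|z_S\|\le\sqrt G\,s_S\quad\text{for every set }S.\tag{A.2}$$
For proper $S$ define
$$u_S=\frac{z_S}{s_S},\qquad\delta_S=G-\|u_S\|^2,\qquad b_S=\frac{2p_S-1}{2s_S},\qquad U_S=(u_S,\sqrt G\,b_S)\in\mathbb R^{K+1},$$
$$\phi_S(i)=\frac{1_{i\in S}-p_S}{s_S},\qquad F_S=(\phi_S(i)u_S)_{i\le n}.$$
Sequences of vectors carry the inner product $\langle F,F'\rangle_n=\frac1n\sum_i\langle F_i,F_i'\rangle$. The function $\phi_S$ has average $0$ and average square $1$, so $\|F_S\|_n^2=\|u_S\|^2\le G$. Moreover,
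$$\|U_S\|^2+\delta_S=G/(4s_S^2).\tag{A.3}$$

The next lemma shows that two nearly optimal partitions with similar vectors $U_S$ must nearly coincide.

**Lemma 2.** *For all proper sets $S,T$,*
$$\|F_S-F_T\|_n^2\le\tfrac94\sqrt{G\left(\|U_S-U_T\|^2+4\delta_S+4\delta_T\right)}.$$

*Proof.* Define $r\ge0$ by $Gr^2=\|U_S-U_T\|^2+4\delta_S+4\delta_T$. Let
$$h=\tfrac12(p_S+p_T),\qquad L=4hh',\qquad d=p_{S\cup T}-p_{S\cap T},\qquad\rho=\frac1n\sum_i\phi_S(i)\phi_T(i).$$
We use the identity
$$(\sqrt{pp'}+\sqrt{qq'})^2+(\sqrt{pq'}-\sqrt{qp'})^2=(p+q)(p'+q'),\qquad p,q\in[0,1].\tag{A.4}$$

*Step 1: $2d/L\le r$.* Apply (A.4) with $p=p_{S\cup T}$ and $q=p_{S\cap T}$. The right side equals $L$. Since $pq'-qp'=d$ and $(\sqrt{pq'}+\sqrt{qp'})^2\le L$ by Cauchy–Schwarz, the second square is at least $d^2/L$. As $z_S+z_T=z_{S\cup T}+z_{S\cap T}$, inequality (A.2) gives
$$\|z_S+z_T\|^2\le G(L-d^2/L).\tag{A.5}$$

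Put $\lambda=s_S/(s_S+s_T)$. Then $\|z_S+z_T\|^2=(s_S+s_T)^2(G-\beta)$, where
$$0\le\beta=\lambda\delta_S+\lambda'\delta_T+\lambda\lambda'\|u_S-u_T\|^2\le\delta_S+\delta_T+\tfrac14\|u_S-u_T\|^2 .$$
Let $\theta_S=\frac12\ln(p_S/p_S')$, so that $b_S=\sinh\theta_S$. Identity (A.4) for $p_S,p_T$ reads
$$(s_S+s_T)^2+4s_Ss_T\sinh^2\frac{\theta_S-\theta_T}2=L .$$
Here $4s_Ss_T\le L$, and $|b_S-b_T|\ge2|\sinh\frac{\theta_S-\theta_T}2|$. Thus $(s_S+s_T)^2=L(1-f)$ with $0\le f\le\frac14(b_S-b_T)^2$. Substituting into (A.5),
$$G(d/L)^2\le G-(1-f)(G-\beta)\le Gf+\beta\le Gr^2/4 .$$

*Step 2: $1-\rho\le2d/L$.* This compares the correlation coefficient of a $2\times2$ table with Scott's agreement coefficient. Complementing both sets preserves $\rho$, $d$ and $L$, so assume $h\le1/2$. With $q=p_{S\cap T}$,
$$\rho-\Big(1-\frac{2d}L\Big)=\frac{q-p_Sp_T}{s_Ss_T}-\frac{q-h^2}{hh'}.$$
The right side is nondecreasing in $q$, because $s_Ss_T\le hh'$. At $q=0$ it equals $h/h'-\sqrt{p_Sp_T/(p_S'p_T')}$. This is nonnegative, since
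$$\frac{p_S'p_T'}{p_Sp_T}=1+\frac{1-2h}{p_Sp_T}\ge1+\frac{1-2h}{h^2}=\Big(\frac{h'}h\Big)^2 .$$

*Step 3.* We now have $1-\rho\le r$. Put $v=\|u_S-u_T\|/\sqrt G\le\min(r,2)$. Then
$$\|F_S-F_T\|_n^2=\rho\|u_S-u_T\|^2+(1-\rho)(\|u_S\|^2+\|u_T\|^2)\le G\left(\rho v^2+2(1-\rho)\right).$$
There are three cases for the last bracket.

- If $\rho\le0$, it is at most $2r$.
- If $\rho>0$ and $r\ge1$, it is a convex combination of $v^2\le2r$ and $2\le2r$.
- If $\rho>0$ and $r<1$, it is at most $r^2+(1-\rho)(2-r^2)\le2r+r^2(1-r)\le\frac94r$. □

Call a proper set *good* if $\|u_S\|^2\ge G/2$. Let $S$ be a random good set. Let $B$ be an independent standard Brownian motion in $\mathbb R^{K+1}$, and put $Y_t=tU_S+B_t$. The conditional law of $S$ given the path up to time $t$ depends only on $Y_t$. Define
$$M(t)=E\|U_S-E[U_S\mid Y_t]\|^2,\qquad V(t)=E\|F_S-E[F_S\mid Y_t]\|_n^2,\qquad I(t)=I(U_S;Y_t),$$
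$$\delta=E\delta_S,\qquad w=\sqrt{G\delta/2}.$$
The following lemma removes the dependence on $K$. Gaussian perturbation of a linear classifier is a known device for dimension-free margin bounds [12]. Here (A.2) takes the place of the margin.

**Lemma 3.** *If $t=5\omega^2/G^2$ with $\omega\ge1$, then*
$$V(t)\le\frac{1.6\,G}\omega+4.5\,w,\qquad I(t)\le\frac{3.3+5\ln\omega}G+\frac{5\omega w}{G^2}.$$

*Proof.* Put $\tilde\eta_i=(\eta_i-\bar\eta,\sqrt G)$. By (2), $G\le1-\|\bar\eta\|^2$. Also $\|\eta_i-\bar\eta\|^2\le1+\|\bar\eta\|^2$, so $\|\tilde\eta_i\|^2\le2$. For $y\in\mathbb R^{K+1}$ let
$$\Psi(y)=\frac1n\sum_i|\langle y,\tilde\eta_i\rangle|=\max_T\big\langle y,\big(2z_T,\sqrt G(2p_T-1)\big)\big\rangle ,$$
where the maximum is over all sets. By (A.2), each vector in the maximum has norm at most $\sqrt G$. So $\Psi$ is $\sqrt G$-Lipschitz and $\Psi(y)\le\sqrt G\|y\|$. For proper $T$ that vector equals $2s_TU_T$. With (A.3) this gives
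$$2\langle y,U_T\rangle\le\frac{\Psi(y)}{s_T}\le\|U_T\|^2+\delta_T+\frac{\Psi(y)^2}G .\tag{A.6}$$

Let $\Gamma$ be a standard Gaussian vector, $\gamma$ a standard Gaussian number, and $\tau\ge0$. The function $\sigma\mapsto E|a+\sigma\gamma|$ is nondecreasing on $[0,\infty)$. Hence, for fixed $y$,
$$E\Psi(y+\tau\Gamma)\le\frac1n\sum_iE|\langle y,\tilde\eta_i\rangle+\sqrt2\,\tau\gamma|=E\Psi\big(y+\sqrt{2/G}\,\tau\gamma\,e_{K+1}\big)\le\sqrt{G\|y\|^2+2\tau^2}.$$
By the Gaussian Poincaré inequality, $\operatorname{Var}\Psi(y+\tau\Gamma)\le G\tau^2\le\tau^2/2$. Therefore
$$E\Psi(y+\tau\Gamma)^2\le G\|y\|^2+\tfrac52\tau^2 .\tag{A.7}$$

Let $T$ be a conditionally independent copy of $S$ given $Y_t$, and take $\Gamma=B_t/\sqrt t$. Write $M=M(t)$. Then $E\|U_S-U_T\|^2=2M$ and $E\delta_T=\delta$. Moreover, $E\langle Y_t,U_T\rangle=E\langle Y_t,U_S\rangle=tE\|U_S\|^2$, which gives $E\langle\Gamma,U_T\rangle=\sqrt t\,M$.

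Apply (A.6) with $y=U_S+\tau\Gamma$ and take expectations. Since $\Gamma$ is independent of $S$, (A.7) yields
$$2\tau\sqrt t\,M\le2M+\delta+\frac{5\tau^2}{2G}.$$
The choice $\tau=\frac25G\sqrt t\,M$ gives $\frac25GtM^2\le2M+\delta$. Equivalently, $M^2\le GM/\omega^2+w^2/\omega^2$, so
$$M(t)\le G/\omega^2+w/\omega.\tag{A.8}$$

By Lemma 2 and Jensen's inequality,
$$V(t)=\tfrac12E\|F_S-F_T\|_n^2\le\tfrac98\sqrt{2GM+16w^2}\le\tfrac98\left(\sqrt2\,G/\omega+4w\right).$$
This proves the first claim.

For a good set, (2) gives $G/2\le2s_S^2$, so $Gb_S^2\le G/(4s_S^2)\le1$. Estimate the first $K$ coordinates of $U_S$ by zero and the last one linearly. This shows that $M(t')\le G+1/(1+t')$ for all $t'$. By (A.1),
$$I(5/G^2)\le\frac{5+G\ln(1+5/G^2)}{2G}\le\frac{5+\frac12\ln21}{2G}\le\frac{3.3}G ,$$
because $G\ln(1+5/G^2)$ increases on $(0,1/2]$. By (A.1) and (A.8), the interval from $5/G^2$ to $t$ adds at most
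$$\frac5{G^2}\int_1^\omega\Big(\frac G{\omega'}+w\Big)d\omega'\le\frac{5\ln\omega}G+\frac{5\omega w}{G^2}.\qquad□$$

The next proof is a martingale form of chaining with mutual information. This method comes from [2, 21], and related rate-distortion and estimation forms appear in [14, 16, 22].

**Lemma 4.** *If the good set $S$ is any function of $\xi=(\xi_i)_{i\le n}$, then*
$$E\left[2\langle F_S,\xi\rangle_n-\delta_S\right]\le10.7/\sqrt n+1.9\,(m/n)^{2/3}.$$

*Proof.* For a fixed vector $f_i$, the variable $\langle f_i,e_{k_i}\rangle$ lies in an interval of length at most $\sqrt2\|f_i\|$. Hoeffding's lemma gives, for a fixed sequence $f$,
$$\ln Ee^{\langle f,\xi\rangle_n}\le\|f\|_n^2/(4n).\tag{A.9}$$
Apply the variational formula for relative entropy to the law of $\xi$ given a $\sigma$-field $\mathcal F$, with $f=2nE[\xi\mid\mathcal F]$. Averaging gives
$$E\big\|E[\xi\mid\mathcal F]\big\|_n^2\le I(\xi;\mathcal F)/n .\tag{A.10}$$

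Take $B$ independent of $\xi$. Put
$$\lambda_0=\frac4{G\sqrt n},\qquad\omega(\lambda)=4(\lambda/\lambda_0)^2=\frac{G^2n\lambda^2}4,\qquad t(\lambda)=\frac{5\omega(\lambda)^2}{G^2}.$$
Choose $\Lambda>\lambda_0$ and a grid $\lambda_0<\lambda_1<\dots<\lambda_J=\Lambda$. Define a filtration as follows:

- $\mathcal F_{-1}$ is trivial;
- for $0\le j<J$, $\mathcal F_j$ is generated by the path of $Y$ up to time $t(\lambda_j)$;
- $\mathcal F_J$ is generated by $S$ and $B$.

Put $V_j=E\|F_S-E[F_S\mid\mathcal F_j]\|_n^2$ and $H_j=E\|E[\xi\mid\mathcal F_j]\|_n^2$. Then $V_{-1}\le G$ and $V_J=H_{-1}=0$. By (A.10) and data processing, $H_j\le I(t(\lambda_j))/n$ for $0\le j<J$, and $H_J\le m\ln2/n$.

The martingales $E[F_S\mid\mathcal F_j]$ and $E[\xi\mid\mathcal F_j]$ have orthogonal increments. Bound the inner product of their $j$-th increments using $2\langle a,b\rangle\le\lambda_j\|a\|^2+\|b\|^2/\lambda_j$, and sum by parts:
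$$\begin{aligned}2E\langle F_S,\xi\rangle_n&\le\sum_{j=0}^J\Big[\lambda_j(V_{j-1}-V_j)+\frac{H_j-H_{j-1}}{\lambda_j}\Big]\\&\le\lambda_0G+\sum_{j=0}^{J-1}\Big[(\lambda_{j+1}-\lambda_j)V_j+\Big(\frac1{\lambda_j}-\frac1{\lambda_{j+1}}\Big)H_j\Big]+\frac{m\ln2}{n\Lambda}.\end{aligned}$$
Insert the bounds of Lemma 3 and refine the grid. The last sum is bounded in the limit by
$$\int_{\lambda_0}^\Lambda\Big[\frac{1.6\,G}{\omega(\lambda)}+\frac{3.3+5\ln\omega(\lambda)}{Gn\lambda^2}+4.5w+1.25w\Big]d\lambda\le\frac{1.6}{\sqrt n}+\frac{13.3+5\ln4}{4\sqrt n}+5.75\,w\Lambda .$$
Since $\lambda_0G=4/\sqrt n$, we obtain
$$2E\langle F_S,\xi\rangle_n\le\frac{10.7}{\sqrt n}+5.75\,w\Lambda+\frac{m\ln2}{n\Lambda}.\tag{A.11}$$
This also holds for $0<\Lambda\le\lambda_0$. In that case a single step from $\mathcal F_{-1}$ to $\mathcal F_J$ gives the bound $\Lambda G+m\ln2/(n\Lambda)$.

As $5.75\ln2<4$, optimizing over $\Lambda$ bounds the last two terms of (A.11) by $4\sqrt{wm/n}$. Also $\delta=2w^2/G\ge4w^2$. The claim follows from
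$$\max_{w\ge0}\left(4\sqrt{wm/n}-4w^2\right)=12\Big(\frac m{16n}\Big)^{2/3}\le1.9\Big(\frac mn\Big)^{2/3}.\qquad□$$

*Proof of Theorem 1.* We continue to condition on the $X_i$. The empirical gain of a proper set is
$$\bar g(S)=\|u_S+N_S\|^2,\qquad N_S=\frac1n\sum_i\phi_S(i)\xi_i .$$
Let $n_v$ be the number of occurrences of the value $v$, and $\bar\xi_v$ the average of the corresponding $\xi_i$. By Cauchy–Schwarz, for all proper $S$,
$$\|N_S\|^2\le\Xi:=\sum_{v:\,n_v>0}\frac{n_v}n\|\bar\xi_v\|^2,\qquad E\,\Xi\le\frac mn .$$

If $G=0$, then $\bar g\le\Xi$. Suppose $G>0$. For a proper set that is not good, $\bar g(S)\le2\|u_S\|^2+2\Xi\le G+2\Xi$. For a good set,
$$\bar g(S)\le G+\Xi+R,\qquad R=\max_{S\text{ good}}\left[2\langle F_S,\xi\rangle_n-\delta_S\right].$$
Hence $\bar g\le G+2\Xi+\max(R,0)$.

Fix $S^*$ with $\delta_{S^*}=0$. Then $R\ge R^*:=2\langle F_{S^*},\xi\rangle_n$. The variable $R^*$ is centred, and by (A.9) its variance is at most $2G/n\le1/n$. Thus
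$$E\max(R,0)\le ER+E\max(-R^*,0)\le ER+\frac1{2\sqrt n}.$$
Lemma 4, applied to a maximizing set, bounds $ER$. Averaging over the $X_i$ and using Lemma 1,
$$E\overline{g^x}-g^x\le\frac{15.8}{\sqrt n}+1.9\Big(\frac mn\Big)^{2/3}+\frac{2m+1}n .$$

For the other attribute, (3) gives $E\overline{W^y}\le W^y$. Also $E\overline{Gini}=(1-1/n)Gini$, so $E\overline{g^y}\ge g^y-1/n$. Consequently
$$E[\overline{g^x}-\overline{g^y}]-(g^x-g^y)\le16/\sqrt n+3(m/n)^{2/3}.\tag{A.12}$$
Indeed, if $n>100$ and $m/n<1/8$, then $2/n\le0.2/\sqrt n$ and $2m/n\le(m/n)^{2/3}$. In the remaining cases the right side exceeds $1/2+1/n$, which always bounds the left side.

Finally, $\overline{g^x}-\overline{g^y}=\overline{W^y}-\overline{W^x}$. By (3), each $\overline W$ is a minimum of averages of terms in $[0,2]$. Replacing one data element therefore changes the difference by at most $4/n$. By McDiarmid's inequality, the difference exceeds its expectation by more than $\sqrt{8\ln(1/\alpha)/n}$ with probability at most $\alpha$. Together with (A.12), this proves (5). □

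*Proof of Remark 1.* For a fixed partition, conditioning on the sizes of its two sides gives $E\overline W(S)\ge W(S)-2/n$. The variable $\overline W(S)$ has bounded differences $2/n$, so it is sub-Gaussian with variance factor $1/n$. The maximal inequality for $2^{m-1}-1$ such variables gives
$$E\overline{W^x}\ge W^x-2/n-\sqrt{2\ln(2^{m-1}-1)/n}.$$
Together with $E\overline{W^y}\le W^y$, this replaces (A.12). □

## Appendix B. Proofs of Theorems 2 and 3

**A family of distributions.** Let $\ell=m-2$ and $0<\mu\le1/8$. Let $q$ be a distribution on $\{1,\dots,\ell\}$, and let $u$ be the uniform one. The class is a random sign $C$, with both signs equally likely. With probability $1-\mu$ the attribute $a^x$ takes the special value $v_+$ or $v_-$, according to $C$. Otherwise it is drawn from $q$ if $C=+1$ and from $u$ if $C=-1$.

Describe a partition by a sign $\sigma$ depending on the attribute value. By (2), its gain is $\frac12(E\sigma C)^2/(1-(E\sigma)^2)$. The largest value of $|E\sigma C|$ is
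$$\chi=1-\mu+\tfrac\mu2\|q-u\|_1,$$
attained by a partition separating $v_+$ from $v_-$. Every partition separating them has $|E\sigma|\le\mu$. Every other partition has a side of probability at most $\mu$, so by (2) its gain is at most $2\mu<\chi^2/2$. Therefore
$$\chi^2\le2g^x\le\chi^2/(1-\mu^2).\tag{B.1}$$

*Proof of Theorem 2 a).* Put $r=\ell/n\le1/8$, $\mu=r^{1/3}/4$ and $\nu=n\mu/\ell=r^{-2/3}/4\ge1$. Take $q=u$, and let $a^y$ indicate whether $a^x=v_+$. This partition attains the upper bound in (B.1), so $g^x=g^y$.

Let $N$ count the positive elements with values in $\{1,\dots,\ell\}$, and let $N'$ count all negative elements. Let $Z_j$ be the sum of the classes of the elements with value $j$, and put $Z=\sum_{j\le\ell}\max(Z_j,0)$.

A side with class counts $n_1,n_2$ contributes $2n_1n_2/(n_1+n_2)\le2\min(n_1,n_2)$ to $n\overline W$. Thus, if $N'>0$, we have $n\overline{W^y}\ge2N-2N^2/N'$. Grouping $v_+$ with the values having $Z_j>0$ shows that $n\overline{W^x}\le2(N-Z)$. Hence
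$$\overline{g^x}-\overline{g^y}\ge\frac{2Z}n-\frac{2N^2}{nN'}.\tag{B.2}$$

Each $Z_j$ is symmetric, with $EZ_j^2=\nu$ and $EZ_j^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $E|Z_j|\ge\sqrt\nu/2$, so $EZ\ge\ell\sqrt\nu/4$. Deleting an element changes $Z$ by at most one, and only if its value is in $\{1,\dots,\ell\}$. By the Efron–Stein inequality, $\operatorname{Var}Z\le n\mu=\ell\nu$.

Chebyshev's inequality now shows that the conditions
$$Z\ge\tfrac3{16}\ell\sqrt\nu,\qquad N\le\tfrac58n\mu,\qquad N'\ge\tfrac25n$$
fail with probabilities at most $256/\ell$, $32/\ell$ and $25/n\le4/\ell$, respectively. When all three hold, the right side of (B.2) exceeds $\frac3{16}r^{2/3}-2\mu^2=\frac1{16}r^{2/3}$. □

*Proof of Theorem 2 b).* Let the triple $(a^x,a^y,C)$ equal $(0,0,-1)$, $(1,0,+1)$ and $(0,1,+1)$ with probabilities $\frac12,\frac14,\frac14$. By symmetry $g^x=g^y$. Let $N_0,N_1,N_2$ be the corresponding counts. The event $n/4\le N_0\le3n/4$ has probability at least $1-4/n\ge3/4$. On this event, if $N_1\ge N_2$,
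$$\overline{g^x}-\overline{g^y}=\frac{2N_0^2(N_1-N_2)}{n(N_0+N_1)(N_0+N_2)}\ge\frac{N_1-N_2}{8n}.$$

Given such an $N_0$, the difference $N_1-N_2$ is a sum of $N=n-N_0\ge n/4$ independent signs. Divide them into $J=\min\{N,\lfloor\log_{20}(1/\alpha)\rfloor\}\ge1$ blocks, each of size at least $N/(2J)$. By symmetry and the Paley–Zygmund inequality applied to its square, a sum of $j$ signs is at least $\sqrt j/2$ with probability at least $3/32$. Therefore $N_1-N_2\ge\sqrt{Jn/32}$ with conditional probability at least $(3/32)^J\ge\frac{15}8\alpha$.

To finish, note that $\frac34\cdot\frac{15}8>1$, that $J\ge\frac16\min\{n,\ln(1/\alpha)\}$, and that $8\sqrt{192}<120$. □

*Proof of Theorem 2 c).* The upper bound follows from Theorem 1, since $\ln(1/\alpha)>1$ and the statistic never exceeds $1/2$.

For the lower bound, extra classes and values may be given probability zero. Part b) supplies the term $\min\{1,\sqrt{\ln(1/\alpha)/n}\}$. Let $\ell=\min\{m-2,\lfloor n/8\rfloor\}$. If $\ell\ge400$, part a) with $\ell+2$ values supplies a constant multiple of $\min\{1,(m/n)^{2/3}\}$. If $\ell<400$, then $m<402$ or $n<3200$. In that case this term is $O(n^{-1/2})$ and is already covered by b). □

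*Proof of Theorem 3.* We use the lower bound for tolerant uniformity testing of Canonne, Jain, Kamath and Li [6, Theorem 1.1 and Corollary 3.2], in the following special case. There is an absolute constant $c_1>0$ such that, for $\ell$ above and $\varepsilon$ below absolute constants, distinguishing $\|q-u\|_1\le\varepsilon/4$ from $\|q-u\|_1\ge\varepsilon$ with success probability $4/5$ requires at least $c_1\ell/(\varepsilon^2\ln\ell)$ samples from $q$.

Take the family above with $\mu=\sqrt\Delta$, and put $\chi_0=1-\mu+2\mu^2$. Let $a^y$ equal $C$ with probability $(1+\chi_0)/2$ and $-C$ otherwise, using independent randomness. Then $2g^y=\chi_0^2$. By (B.1):

- If $\|q-u\|_1\le2\mu$, then $\sqrt{2g^x}\le\chi+\mu^2\le\chi_0$, so $g^x\le g^y$.
- If $\|q-u\|_1\ge8\mu$, then $\chi\ge\chi_0+2\mu^2$, so $g^x-g^y\ge2\mu^2\chi_0\ge\Delta$.

Simulating $n$ stream elements uses $n\mu/2$ samples from $q$ on average. By Markov's inequality, it uses more than $5n\mu$ with probability at most $1/10$. Aborting in that case turns the procedure into a tester for $\varepsilon=8\mu$ with success probability at least $4/5$. Hence $5n\mu\ge c_1\ell/(64\mu^2\ln\ell)$, which is the claim. □
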